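\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {1.5ex \@plus .5ex \@minus .2ex}%
  {.7ex \@plus .2ex}%
  {\normalfont\normalsize\bfseries}}
\makeatother

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\WG}{\widetilde{\mathcal{G}}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\hh}{\mathfrak{h}}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\wk}{wk}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
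\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Ballot graphs and ranking metrics]{Ballot graphs and ranking metrics:
A proof by first disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duchin and Tapp showed that two distances on complete and partial ballots are path metrics of sparse graphs: the head-to-head distance, which extends Kendall tau, and the pessimistic Borda distance, which extends half the Spearman footrule. We give a short, self-contained proof that treats both distances together. It looks at the first position where two ballots disagree and makes a single move in one of them. The choice of ballot comes from a sorting algorithm of Petersen and Tenner for permutations. Our observation is that this choice works directly on partial ballots, so that no reduction to permutations and no count of disagreements is needed. A similar step proves the graph realization of head-to-head distance for ballots with arbitrary ties.
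\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

There are two familiar ways to measure how far apart two rankings are. One can record each ranking as a vector and compare coordinates, or one can find the cheapest sequence of edits that turns one ranking into the other. For the Kendall and Spearman distances on permutations, it is well known that suitable edits make these measurements agree. Voters, however, often rank only a few candidates, and two voters need not rank the same ones.

\citet[Theorem 2.7]{DT} proved that the agreement persists for such partial ballots. Their \emph{ballot graph} allows a voter to swap consecutive candidates and to add or remove a candidate at the end of the list. Its path metric is the \emph{head-to-head distance} $d_H$, whose coordinates are pairwise comparisons. Their \emph{shortcut ballot graph} also allows swaps of distant candidates. Its path metric is the \emph{Borda distance} $d_B$, whose coordinates are positional scores, provided that each unlisted candidate is scored as if in last place (the \emph{pessimistic} convention).

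Their proof builds an entire geodesic in three legs. It pads the two ballots until they list the same candidates and then sorts one padded ballot into the other. For $d_H$, the lengths of the legs are matched with counts of two kinds of disagreement. For $d_B$, a second sorting procedure is introduced, and scores are shown to be monotone along each leg and across the junctions.

We find just one edge of a geodesic and leave the rest to induction. At the first position where the ballots differ, one of them names a candidate $x$, and so prefers $x$ to everyone not yet named. We promote $x$ in the other ballot by a single move. If both ballots name a candidate at that position, we promote the one with less far to climb.

\subsection{Contributions}

All three results about ballots proved below are due to Duchin and Tapp. This paper contributes simpler proofs.
\begin{itemize}
\item {\bf One argument for both graphs.} We prove the realization theorem (Theorem~\ref{T:main}) for any number of candidates and ballots of any lengths, using no outside results. The padding, the disagreement counts, and the check across junctions are all eliminated. Each of the two sorting procedures is replaced by a check of one swap.
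\item {\bf The companion results.} The original proof of the inequalities between $d_B$ and $d_H$ reuses the three-leg path. We derive them from the theorem itself (Corollary~\ref{C:DG}), so that path is not needed there either. The first disagreement also gives the graph realization of $d_H$ when arbitrary ties are allowed (Proposition~\ref{P:ties}).
\end{itemize}

\subsection{Related work}

\paragraph{Ranking metrics}
\citet{DG} proved that Kendall tau and Spearman footrule are within a factor of two on permutations. \citet{FKMSV} extended this comparison to rankings with ties, giving tied candidates their average rank. We follow the pessimistic convention of \citet{DT}, whose proof of Theorem~\ref{T:main} is the only earlier one that we know for partial ballots.

\paragraph{Sorting by weighted swaps}
When only complete ballots are allowed, the statement about $d_H$ is the classical description of Kendall tau by adjacent swaps. The statement about $d_B$ is then the formula of \citet[Theorem 3.1]{PT} for the \emph{depth} of a permutation. It is also a case of sorting with metric-path costs, studied by \citet{FM}; see \citet[Lemmas 1 and 2]{FSPM} for the formula and for the criterion that an efficient swap makes neither entry overshoot.

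The work closest to ours in method is that of Petersen and Tenner. Their algorithm \textsc{Shallow-Decomp} fixes an extreme misplaced entry by multiplying on the left or on the right, whichever is cheaper. Our rule for choosing which ballot to edit is their rule, applied to pessimistic ranks. Quoting their theorem inside the proof of Duchin and Tapp would replace only the middle leg for $d_B$. Applying the rule to the partial ballots themselves removes the division into legs altogether.

\paragraph{Betweenness}
Additivity of distance through an intermediate ranking is one of the axioms of \citet{Kemeny}, and iterating it to obtain a path is a standard device; see, for instance, \citet[Lemma 8]{FTM}. Lemma~\ref{L:step} is a form of this device. Duchin and Tapp likewise recognize Borda geodesics by the monotonicity of their coordinates.

\section{Ballot graphs and their metrics}\label{S:graphs}

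Fix $m$ candidates. A \emph{ballot} is a list of distinct candidates, most preferred first, and $\Omega_m$ is the set of ballots. A list of length $m-1$ counts as the same ballot as its completion, and we always write it in completed form. The empty list may be admitted or excluded; the proofs are the same either way.

\subsection{Coordinate embeddings}

\begin{definition}[\textbf{The two distances}]
The \emph{rank} $\sigma(x)$ of a candidate $x$ on a ballot $\sigma$ is the position of $x$ if $x$ is listed, and is $m$ otherwise. Define vectors $\bb(\sigma)$ and $\hh(\sigma)$ by
$$\bb(\sigma)_x=m-\sigma(x),\qquad
\hh(\sigma)_{xy}=\sgn\bigl(\sigma(y)-\sigma(x)\bigr),$$
where each pair of distinct candidates is taken once, in a fixed order. The \emph{Borda} and \emph{head-to-head distances} are
$$d_B(\sigma,\tau)=\tfrac12\|\bb(\sigma)-\bb(\tau)\|_1,\qquad
d_H(\sigma,\tau)=\tfrac12\|\hh(\sigma)-\hh(\tau)\|_1.$$
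\end{definition}

We call the coordinates of $\hh$ \emph{comparisons}. The values $1,0,-1$ record a win, a tie, and a loss for $x$ against $y$. Two candidates tie exactly when both are unlisted.

\subsection{Ballot graphs}

\begin{definition}[\textbf{The two graphs}]
The \emph{shortcut ballot graph} $\G_m^+$ has vertex set $\Omega_m$ and the following undirected edges.
\begin{itemize}
\item Swaps: exchange the listed candidates in positions $i<j$, at weight $j-i$.
\item Extensions: append an unlisted candidate to a ballot of length $k-1$, so that it takes position $k$, at weight $(m-k)/2$. In reverse, this is a truncation.
\end{itemize}
The \emph{ballot graph} $\G_m$ keeps all the vertices, the extensions, and the \emph{neighbor swaps}, which are the swaps with $j=i+1$.
\end{definition}

An extension has $k\le m-1$, so all weights are positive. When $k=m-1$, writing the result in completed form changes no rank.

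\subsection{Relating the graphs to the embeddings}

\begin{theorem}[Duchin--Tapp]\label{T:main}
For every $m$, the path metric of $\G_m$ is $d_H$, and the path metric of $\G_m^+$ is $d_B$.
\end{theorem}

We first reduce the problem to finding a single edge. Consider a graph with positive edge weights, a map $f$ from its vertices to $\Z^N$, and $d(\sigma,\tau)=\frac12\|f(\sigma)-f(\tau)\|_1$. Say that $\rho$ is \emph{between} $\sigma$ and $\tau$ if each coordinate of $f(\rho)$ lies weakly between the corresponding coordinates of $f(\sigma)$ and $f(\tau)$.

\begin{lemma}\label{L:step}
The path metric equals $d$ provided that
\begin{enumerate}
\item[(a)] the weight of every edge is the $d$-distance between its ends, and
\item[(b)] of any two distinct vertices, at least one has a neighbor between them.
\end{enumerate}
\end{lemma}

\begin{proof}
By (a) and the triangle inequality, every path from $\sigma$ to $\tau$ has length at least $d(\sigma,\tau)$. We attain this length by induction on the integer $2d(\sigma,\tau)$. If $\sigma\ne\tau$, then by (b) one of them, say $\sigma$, has a neighbor $\rho$ between them. Summing over coordinates gives $d(\sigma,\tau)=d(\sigma,\rho)+d(\rho,\tau)$. The first term is the positive weight of the edge $\sigma\rho$, so by induction the second is the length of a path from $\rho$ to $\tau$.
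\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
We apply the lemma to $\G_m$ with $f=\hh$ and to $\G_m^+$ with $f=\bb$.

(a) A neighbor swap changes one comparison by $2$. A swap of positions $i<j$ changes two ranks by $j-i$ each. An extension into position $k$ changes one rank by $m-k$ and breaks $m-k$ ties. In each case, half the total change is the weight.

(b) Let $\sigma\neq\tau$, and let $P$ be their longest common initial segment, of length $i-1$. After exchanging the two ballots if necessary, we have $\tau=(P,x,\dots)$ and either
\begin{equation}\label{E:choice}
\sigma=P\qquad\text{or}\qquad
\sigma=(P,y,\dots)\ \text{ with }\ \sigma(x)\le\tau(y).
\end{equation}
Note that $\tau(x)=i$, and that on $\tau$ the candidate $x$ beats every other candidate outside $P$. We promote $x$ in $\sigma$ to get a neighbor between $\sigma$ and $\tau$.

\emph{If $\sigma$ does not list $x$,} append it. The only rank that changes is that of $x$, which goes from $m$ to a position at least $i=\tau(x)$. The only comparisons that change become wins for $x$ over candidates outside $P$, as on $\tau$. So this move serves in both graphs.

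\emph{If $\sigma$ lists $x$,} in position $j$, then $j>i$ and the second alternative in \eqref{E:choice} holds. In $\G_m$, swap $x$ with its predecessor. The predecessor is outside $P$, so the one comparison that changes now agrees with $\tau$. In $\G_m^+$, swap $x$ with $y$. The rank of $x$ goes from $j$ to $i=\tau(x)$, the rank of $y$ goes from $i$ to $j\le\tau(y)$, and no other rank changes.
\end{proof}

\begin{example}
Take the ballots $AB$ and $CBA$ in $\Omega_5$, which disagree in first place. Candidate $A$ has rank $3$ on $CBA$, while $C$ has rank $5$ on $AB$, so we begin by promoting $A$ in $CBA$. Repeating the step gives the geodesics
$$CBA\xrightarrow{\,2\,}ABC\xleftarrow{\,1\,}AB
\qquad\text{and}\qquad
CBA\xrightarrow{\,1\,}CAB\xrightarrow{\,1\,}ACB\xrightarrow{\,1\,}ABC\xleftarrow{\,1\,}AB$$
in $\G_5^+$ and $\G_5$, where the arrows show the direction of editing. Thus $d_B=3$ and $d_H=4$.
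\end{example}

\begin{remark}
The inequality in \eqref{E:choice} is used only in the last sentence of the proof, and it is needed there. For $ABC$ and $CAB$, swapping $C$ to the front of the first ballot would send $A$ to rank $3$, past its target rank $2$. The pessimistic convention is what ensures that an extension leaves the ranks of the other unlisted candidates unchanged.
\end{remark}

We next compare the two distances. For a pair of ballots, let $\str$ and $\wk$ count the comparisons in which they differ by $2$ and by $1$, respectively (the \emph{strong} and \emph{weak disagreements}). Then $d_H=\str+\frac12\wk$. The following bounds are Theorem 2.10 and Corollary 2.11 of \citet{DT}, and the count $2w-1$ below also appears in their proof.

\begin{corollary}\label{C:DG}
Any two ballots in $\Omega_m$ satisfy $\frac12(\str+\wk)\le d_B\le d_H$, and the first inequality is strict exactly when $\str>0$. Distinct ballots satisfy $d_H<2d_B$.
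\end{corollary}

\begin{proof}
Since $\G_m$ is a subgraph of $\G_m^+$, Theorem~\ref{T:main} gives $d_B\le d_H$. An edge of weight $w$ in $\G_m^+$ changes $2w$ comparisons if it is an extension, and $2w-1$ if it is a swap. A geodesic with $r$ swaps therefore makes $2d_B-r$ changes in all. Each comparison on which its ends disagree must change at least once, so $\str+\wk\le 2d_B-r$.

Suppose that $\str>0$. Then either $r>0$ or some comparison changes at least twice, because an extension changes a comparison by at most $1$. In both cases $d_H\le\str+\wk<2d_B$. If $\str=0$, the two bounds on $d_B$ coincide and $d_B=d_H$, which is positive for distinct ballots.
\end{proof}

\subsection{Relating the generalized ballot graph to its embedding}

A \emph{generalized ballot} is an ordered partition of the candidates into nonempty \emph{blocks}. Candidates in one block tie, and they beat those in later blocks. This defines $\hh$ and $d_H$ as before. An edge of the \emph{generalized ballot graph} $\WG_m$ merges two consecutive blocks, of sizes $r$ and $s$, at weight $rs/2$. In reverse, it splits a block in two.

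\begin{proposition}[Duchin--Tapp]\label{P:ties}
The path metric of $\WG_m$ is $d_H$.
\end{proposition}

\begin{proof}
A merge changes $rs$ comparisons by $1$ each, which gives condition (a) of Lemma~\ref{L:step}. For (b), write two distinct generalized ballots as $\sigma=(P,Y,\dots)$ and $\tau=(P,X,\dots)$, where $P$ is a common sequence of blocks and $X\ne Y$. On $\tau$, the members of $X$ beat all other candidates outside $P$.

If a block $Z$ of $\sigma$ meets both $X$ and its complement, then $Z$ is outside $P$. Split it into $(Z\cap X,\,Z\setminus X)$. Every comparison that changes now agrees with $\tau$.

Otherwise $X$ is a union of blocks of $\sigma$ outside $P$. Since $X\ne Y$, one of these blocks comes after $Y$. Merge it with its predecessor, which is also outside $P$. Every comparison that changes goes from a loss to a tie for a member of $X$, who ties or wins that comparison on $\tau$. In both cases the new ballot is between $\sigma$ and $\tau$.
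\end{proof}

\section{Conclusion}

The graph realizations of Duchin and Tapp follow from one local fact: the first disagreement between two ballots shows how to move one of them toward the other without overshooting in any coordinate. The freedom to edit either ballot is used twice. It turns every truncation into an extension from the other end of the path, and it supplies the single inequality needed for a shortcut swap. Passing from permutations to partial ballots then adds only one case, in which a missing candidate is appended.

\end{document}
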